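\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Coalition-Stable Course Allocation\\ with Large Classes and Random Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the {\sc course allocation} problem with credits, three of the four stability notions of Rodríguez and Manlove can be impossible to satisfy. The known counterexamples have one seat per course. We ask which notions become attainable when classes are large. We allow $n$ students to have arbitrary preferences and credit limits over a fixed set of courses, and we let each course rank its applicants at random. A market is called \emph{regular} if its quotas are linear in $n$ and no course can be nearly full while admitting nearly everybody. We prove that a regular market has a coalition-stable matching with probability $1-O(n^{-2})$, and that the exponent is optimal. The matching is exactly stable, and no quota or credit limit is changed. Regularity holds for all but an arbitrarily small fraction of quota vectors. It cannot be dropped: we give a market with five large courses that has no coalition-stable matching with high probability. The theorem also fails for the two stronger notions, pair and first-coalition stability. For regular markets with bounded credits and list lengths, existence with high probability extends to a number of courses that grows as a small power of the class size.
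\end{abstract}

\noindent{\bf Keywords:} Course Allocation problem; credits; coalition stability; large markets; waiting lists

\section{Introduction}

\subsection{Background and motivation}
A university has to divide the seats in its courses among its students. Courses carry different numbers of credits, each student has a credit limit, and both sides have rankings. Rodríguez and Manlove \cite{RM} proposed four meanings of stability for this setting. From strongest to weakest they are \emph{pair}, \emph{first-coalition}, \emph{coalition} and \emph{pair-size} stability. Coalition stability rules out a particularly convincing complaint: that a student is entitled to exchange some of her courses for others, all of them better, without losing credits.

A pair-size-stable matching always exists when credit limits are the students' only constraints \cite{RM}. For each of the other three notions there are instances with no stable matching, and deciding existence is NP-hard \cite{HP,MM,RM}. These instances come from the {\sc hospitals/residents with sizes} problem, with courses in the role of residents, so every course has a single seat. University courses have many seats, and each student occupies a very small part of a class. It is therefore natural to ask \emph{which of the three notions can typically be met, exactly, when classes are large}.

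Large quotas alone do not help, since a counterexample can be padded with top-priority students who fill all but one seat of each course. We therefore leave the students' preferences to an adversary and make the course priorities random. The answer then separates the two coalitional notions. Under a mild condition on the quotas, coalition stability is attainable with probability tending to one, whereas first-coalition stability can fail with constant probability.

\subsection{Related work}
McDermid and Manlove \cite{MM} proved the negative results for pair stability, and Rodríguez and Manlove \cite{RM} proved those for first-coalition stability. The latter authors also showed that all four notions can be met if the courses share one ranking of the students. They left the general case of coalition stability open. Hu and Plaxton \cite{HP} settled it with an NP-hardness proof and a counterexample having three students and four courses. Pair-size stability has been studied under other names by Delacrétaz \cite{Del} and by Balasundaram et al.\ \cite{Bal}.

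There are two main approaches to complementarities in large markets. The first obtains exact stability when complementarities are rare. Kojima, Pathak and Roth \cite{KPR} and Ashlagi, Braverman and Hassidim \cite{ABH} showed that certain random markets with couples have a stable matching with high probability if couples form a sufficiently fast vanishing fraction of the applicants. With linearly many couples, existence can fail with constant probability \cite{ABH}.

The second approach allows many complementarities but relaxes the problem. Stable outcomes exist in continuum models \cite{AH,CKK}, and approximately stable outcomes exist in large finite markets \cite{CKK}. Alternatively one may adjust the capacities, as Nguyen and Vohra \cite{NV} do for couples and Kornbluth and Kushnir \cite{KK} do for course allocation. In our theorems every student may face complementarities, and the finite instance is solved without any relaxation. We know of no earlier result of this kind for course allocation with credits.

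Our proofs use several established ideas. We describe allocations by cutoffs, following Azevedo and Leshno \cite{AL}. We fill empty seats through vacancy chains, as studied by Blum, Roth and Rothblum \cite{BRR}, and we analyse these by deferred decisions \cite{KMP}. Starting from an approximate equilibrium with no oversubscription and then filling the spare seats is also the plan of Course Match \cite{BCKO}, which does not aim at stability.

\subsection{Our contributions}
Our main result is Theorem \ref{thm:main}. Fix the number $m$ of courses and the largest credit value $k$, and let each course have at most $n$ applicants. Then every regular market (Definition \ref{def:regular}) has a coalition-stable matching with probability $1-O(n^{-2})$. Priorities may come from uniform lotteries, or more generally from independent scores whose densities are bounded above and below. Credit limits are the only constraints on students throughout.

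The theorem applies in two broad situations, whatever the students' preferences. It covers all but an $\varepsilon$-fraction of the quota vectors (Corollary \ref{cor:generic}). It also covers all quotas of linear size if each course has an entry requirement that excludes a constant fraction of its applicants (Corollary \ref{cor:entry}). For bounded credits and list lengths, Theorem \ref{thm:many} gives existence with high probability in regular markets with $o(n^{1/4}/\log n)$ courses.

Three constructions show that the exponent, the regularity assumption and the choice of stability notion all matter. Table \ref{tab} collects the results.

\begin{table}[h]\small\centering
\begin{tabular}{|r|c|c|c|}
\hline
 & pair, first-coalition & coalition & pair-size\\ \hline
$\eta$-regular markets & $\ge \frac1{10}-o(1)$ [P\ref{prop:fc}] & $\Theta(n^{-2})$ [T\ref{thm:main}, T\ref{thm:lower}] & $0$ \cite{RM}\\ \hline
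All markets with quotas $\ge\eta n$ & $1-o(1)$ [T\ref{thm:critical}] & $1-o(1)$ [T\ref{thm:critical}] & $0$ \cite{RM}\\ \hline
\end{tabular}
\caption{Worst-case probability that no stable matching exists, for fixed $m\ge5$, $k\ge2$, $\eta\le1/8$ and density bound. The letters T and P refer to theorems and propositions.}
\label{tab}
\end{table}

The positive results rest on one property of coalition stability. A student who has chosen her courses greedily can respond to \emph{one} further offer without losing credits and without asking for any other new seat. A second offer may force her to reclaim a seat that she declined. We organise the waiting lists so that second offers are either harmless or very unlikely.

\subsection{Structure of the paper}
Section \ref{sec:model} gives the definitions. Section \ref{sec:wait} develops the waiting-list procedure, and Section \ref{sec:exist} uses it to prove the existence theorems. Section \ref{sec:neg} contains the three constructions, and Section \ref{sec:conc} lists open problems.

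\section{Model}\label{sec:model}
An instance has a set $S$ of students and a set $C$ of $m$ courses. Course $c$ has $w(c)\in\{1,\dots,k\}$ credits and a quota $q(c)$. We write $w(X)$ for the total credits of a set $X$ of courses, and $X+c$ and $X-c$ for adding and removing one course. Student $s$ has a strictly ordered list $P(s)\subseteq C$ and an integer credit limit $T(s)$. She is an \emph{applicant} to each course on her list, and each course ranks its applicants strictly. A \emph{bundle} for $s$ is a set $X\subseteq P(s)$ with $w(X)\le T(s)$. A \emph{matching} gives each student a bundle so that no course $c$ is held by more than $q(c)$ students.

In a matching, a course $c\in P(s)$ is \emph{available} to $s$ if fewer than $q(c)$ of its holders are ranked above her. The four notions of \cite{RM} can be stated as follows.

\begin{definition}[\cite{RM}]
Suppose that $s$ holds $X$. An \emph{exchange} consists of a nonempty set $B$ of available courses outside $X$ and a set $D\subseteq X$ such that $(X\setminus D)\cup B$ is a bundle. A matching is
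\begin{itemize}
\item \emph{pair-stable} if no student has an exchange in which $B$ is a single course that she prefers to every course of $D$;
\item \emph{first-coalition-stable} if no student has an exchange in which $w(B)\ge w(D)$ and she prefers some course of $B$ to every course of $D$;
\item \emph{coalition-stable} if no student has an exchange in which $w(B)\ge w(D)$ and she prefers every course of $B$ to every course of $D$;
\item \emph{pair-size-stable} if no student has an exchange of the preceding kind with $|B|=1$.
\end{itemize}
\end{definition}

Each notion implies the next \cite{RM}. Our positive results hold for a slightly stronger requirement than coalition stability, given by ordinary stochastic dominance (compare the unitwise-coalition stability of \cite{HP}). A bundle $Y$ \emph{dominates} a bundle $X$ if $w(Y\cap Q)\ge w(X\cap Q)$ for every initial segment $Q$ of $P(s)$. This is a partial order, since credits are positive. A bundle $X\subseteq A$ is \emph{undominated in $A$} if no other bundle contained in $A$ dominates it. A matching is \emph{dominance-stable} if every student's bundle is undominated in the set of courses available to her.

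\begin{observation}
Every dominance-stable matching is coalition-stable.
\end{observation}
\begin{proof}
Let $(B,D)$ be an exchange that violates coalition stability. An initial segment that meets $D$ contains all of $B$, and $w(B)\ge w(D)$. Hence $(X\setminus D)\cup B$ dominates $X$.
\end{proof}

For $A\subseteq P(s)$, the \emph{greedy bundle} $G_s(A)$ is formed by scanning $A$ in order of preference and taking each course that still fits within $T(s)$. We omit the subscript when the student is clear. Two properties are immediate.
\begin{itemize}
\item[(G1)] Whether $c\in A$ is taken depends only on the courses of $A$ that are preferred to $c$.
\item[(G2)] Deleting from $A$ a course that is not taken leaves $G(A)$ unchanged.
\end{itemize}

We now make the rankings random. Throughout, $n\ge2$ is an upper bound on the number of applicants to any one course (for example $n=|S|$), and $L\le m$ is an upper bound on the length of a student's list.

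\begin{definition}
A \emph{market} with density bound $\varphi\ge1$ specifies all the data of an instance except the course rankings. Each pair $(s,c)$ with $c\in P(s)$ receives an independent \emph{score} $x(s,c)\in[0,1]$, drawn from its own density with values in $[1/\varphi,\varphi]$. Courses prefer lower scores. Each course also has an \emph{entry threshold} $\pi_c\in(0,1]$, and pairs with $x(s,c)>\pi_c$ are made unacceptable. In a \emph{lottery market}, $\varphi=1$ and every $\pi_c=1$.
\end{definition}

Thus $\pi_c=1$ means that $c$ has no entry requirement, and a lottery market has independent, uniformly random rankings. When $\varphi>1$, a strong student can be favoured by all courses. In a market, $P(s)$ always denotes the list before unacceptable pairs are removed.

A \emph{cutoff vector} is a point $p\in\prod_c[0,\pi_c]$. It offers student $s$ the random set
\[
A_s(p)=\{c\in P(s):x(s,c)\le p_c\}.
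\]
Let $d_c(p)$ be the expected number of students $s$ with $c\in G_s(A_s(p))$. The functions $d_c$ do not depend on the quotas. They satisfy $d_c(p)\le\varphi np_c$, and moving one coordinate of $p$ by $\delta$ changes each of them by at most $\varphi n\delta$.

\begin{definition}\label{def:regular}
Let $0<\eta\le1/2$. A course $c$ is \emph{$\eta$-critical} if there is a cutoff vector $p$ with $p_c>1-\eta$ such that
\begin{enumerate}
\item $d_e(p)\le q(e)$ for every course $e$, and
\item $d_e(p)\ge q(e)-\eta n$ for $e=c$ and for every course $e$ with $p_e<\pi_e$.
\end{enumerate}
A market is \emph{$\eta$-regular} if every quota is at least $\eta n$, every entry threshold lies in $[\eta,1-\eta]\cup\{1\}$, and no course is $\eta$-critical.
\end{definition}

In words, a critical course is nearly full and admits nearly everybody, at cutoffs that approximately clear the market in expectation. An $\eta$-regular market remains regular for every smaller value of $\eta$.

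\section{Filling vacancies from waiting lists}\label{sec:wait}

\subsection{A single new offer}
We begin with the property that distinguishes coalition stability from the two stronger notions.

\begin{lemma}\label{lem:one}
Let $A\subseteq P(s)$ and $c\in P(s)\setminus A$. There is a bundle $U(A,c)$, undominated in $A+c$, that equals either $G(A)$ or $(G(A)\setminus D)+c$ for some $D\subseteq G(A)$ with $w(D)\le w(c)$. Moreover, $G(A)$ is undominated in $A$ for every $A\subseteq P(s)$.
\end{lemma}
\begin{proof}
Let $Y$ be any bundle that dominates $G(A)$. Take $b\in A\setminus G(A)$, and let $Q$ be the set of courses preferred to $b$. The greedy scan skipped $b$, so
\[
w(Y\cap Q)+w(b)\ \ge\ w(G(A)\cap Q)+w(b)\ >\ T(s).
\]
Hence $b\notin Y$. It follows that $Y\cap A\subseteq G(A)$, and dominance also gives $w(Y)\ge w(G(A))$.

If $Y\subseteq A$, these two facts force $Y=G(A)$, which proves the last claim. For the first, let $U(A,c)$ be a maximal element, under dominance, of the bundles in $A+c$ that dominate $G(A)$. It is undominated in $A+c$ by transitivity, and the two facts give it the stated form.
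\end{proof}

\begin{example}
Let $T(s)=2$ and $a\succ b\succ g\succ z$, where $g$ has two credits and the other courses have one. From $\{g,z\}$ the student chooses $\{g\}$. If $a$ is then offered, her greedy bundle becomes $\{a,z\}$, which needs a seat in $z$. However, $\{g\}$ is still undominated, so she may decline $a$. If $b$ is offered next, her only undominated bundle is $\{a,b\}$. Thus the lemma cannot be applied twice to the same student.
\end{example}

\subsection{The initial allocation}
Until the end of Section \ref{sec:exist} we consider an $\eta$-regular market. We assume that $n$ is sufficiently large in terms of $L$, $k$, $\varphi$ and $\eta$; smaller $n$ are covered by enlarging the constants in our theorems. Let $H$ be the power of two in $[\sqrt n\ln n,\,2\sqrt n\ln n)$, and put
\[
K=\lfloor n^{3/4}\rfloor,\qquad \beta=\Bigl(\frac{\eta}{2\varphi^2}\Bigr)^{L},\qquad \gamma=\frac{\beta\eta}{8\varphi^4}.
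\]
We start from cutoffs that deliberately leave some seats empty.

\begin{lemma}\label{lem:cut}
There is a cutoff vector $p$ such that, with $Z=\{c:p_c=1\}$,
\begin{itemize}
\item[(a)] $d_c(p)\le q(c)-2H$ for every $c$, with equality if $p_c<\pi_c$;
\item[(b)] $d_c(p)<q(c)-\eta n$ for every $c\in Z$;
\item[(c)] $\eta/(2\varphi)\le p_c\le1-\eta$ for every $c\notin Z$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider the continuous map that replaces each $p_c$ by the point of $[0,\pi_c]$ nearest to $p_c+q(c)-2H-d_c(p)$. By Brouwer's theorem it has a fixed point $p$. No coordinate is zero, because $p_c=0$ gives $d_c(p)=0<q(c)-2H$. This proves (a).

Suppose that $p_c>1-\eta$. Since $c$ is not critical and $2H\le\eta n/2$, we have $d_c(p)<q(c)-\eta n$. By (a), $p_c=\pi_c$, and so $p_c=1$. This proves (b) and the upper bound in (c). For the lower bound, either $p_c=\pi_c\ge\eta$, or $\varphi np_c\ge d_c(p)=q(c)-2H\ge\eta n/2$.
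\end{proof}

Fix this $p$. Initially student $s$ is offered $A_s(p)$ and holds $G_s(A_s(p))$. A \emph{pattern} for $s$ is a set $A$ with $P(s)\cap Z\subseteq A\subseteq P(s)$. The set $A_s(p)$ is always a pattern, and by (c) it equals any given pattern with probability at least $\beta$.

The courses in $Z$ have seats to spare, so changes in their enrolment will do no harm. For $c\in P(s)\setminus A$, consider the condition
\begin{equation}\label{eq:clean}
G_s(A+c)\setminus Z=(G_s(A)\setminus Z)+c .
\end{equation}
We call $s$ \emph{clean for $c$} if $c\in P(s)\setminus A_s(p)$ and \eqref{eq:clean} holds for $A=A_s(p)$. Such a student can fill a vacancy in $c$ without affecting any other course outside $Z$.

\begin{lemma}\label{lem:start}
With probability $1-O(mn^{-3})$, the initial enrolment of every course $c$ is within $H$ of $d_c(p)$, and every course with $p_c<\pi_c$ has at least $\beta\eta n/4$ clean students.
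\end{lemma}
\begin{proof}
An initial enrolment is a sum of at most $n$ independent indicators, so the first claim follows from Hoeffding's inequality \cite{Hoe}.

If $p_c<\pi_c$, then $d_c(p)\ge\eta n/2$. So at least $\eta n/2$ students have a pattern $A$ with $c\in G(A)$. For each of them choose an inclusion-minimal such $A$. By minimality and (G2), every course of $A\setminus Z$ is taken. By minimality and (G1), $c$ is the least preferred course of $A\setminus Z$. By (G1) again, $G(A-c)$ contains all the other courses of $A\setminus Z$. The student is therefore clean for $c$ whenever $A_s(p)=A-c$. These events are independent across students, and each has probability at least $\beta$. Hoeffding's inequality gives the second claim.
\end{proof}

We call the initial offers \emph{good} if they have the two properties in Lemma \ref{lem:start}.

\subsection{The procedure}
Assume that the initial offers are good. For each student we maintain the set $A_s$ of courses offered to her so far, and a bundle that is undominated in $A_s$. The \emph{vacancy} $v_c$ is $q(c)$ minus the number of holders of $c$. The \emph{waiting list} of $c$ consists of its applicants who have not been offered $c$. Initially a course is \emph{active} if $p_c<\pi_c$, so no course of $Z$ is active. At the start, $v_c\ge H$ for all courses and $v_c\le3H$ for active courses.

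In a \emph{step}, an active course $c$ inspects the lowest score on its waiting list. If this score exceeds $\pi_c$, then $c$ becomes inactive. Otherwise $c$ is offered to the student $s$ with that score. Writing $A$ for her previous set of offers, we change her bundle in one of two ways.
\begin{itemize}
\item A \emph{gentle update} is allowed only if she holds $G(A)$. She receives $G(A+c)$ if \eqref{eq:clean} holds, and $U(A,c)$ otherwise.
\item A \emph{reset} is always allowed. She receives $G(A+c)$.
\end{itemize}
In both cases her new bundle is undominated in $A+c$, by Lemma \ref{lem:one}. Section \ref{sec:exist} specifies which update is used when. A student is \emph{untouched} until she takes part in a step. Each step will touch at most one new student, and untouched students hold their initial greedy bundles.

A \emph{round at level $h$} repeats the following as long as some active course has $v_c>h$: the first such course, in a fixed order, makes a step. We run several rounds, the last at level $0$, and we give up if more than $K$ steps are needed in total. Progress in a round is measured by
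\[
\Phi=\sum_{c\text{ active}}w(c)\max\{v_c-h,0\}.
\]
Call a step of $c$ \emph{productive} if it makes $c$ inactive, or if its offer goes to an untouched student who is clean for $c$. For such a student the two updates coincide. The next observation follows from the definitions and Lemma \ref{lem:one}.

\begin{observation}\label{obs:phi}
A gentle update does not increase $\Phi$, and the only course outside $Z$ whose vacancy it can lower is the course making the offer. A reset increases $\Phi$ by at most $kL$. A productive step decreases $\Phi$ by at least $1$. No step lowers any vacancy by more than $1$.
\end{observation}

\begin{lemma}\label{lem:end}
If the round at level $0$ ends within the limit of $K$ steps, with $v_c\ge0$ for all $c\notin Z$, then the bundles form a dominance-stable matching.
\end{lemma}
\begin{proof}
Courses of $Z$ have vacancy at least $\eta n-H-K>0$, and all offers respect the entry thresholds. So we have a matching. Let $(s,c)$ be an acceptable pair with $c\notin A_s$. Then $c$ is still active, so $v_c=0$. Every holder of $c$ was offered $c$, and therefore has a lower score than $s$. Thus $c$ is not available to $s$. All courses available to $s$ consequently lie in $A_s$, where her bundle is undominated.
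\end{proof}

By the \emph{history} we mean the initial offer sets, together with the scores inspected so far and the students they belong to. All choices made by the procedure depend only on the history.

\begin{lemma}\label{lem:next}
At each of the first $K$ steps, conditional on the history, any given student receives the offer with probability at most $1/(\gamma n)$, and the step is productive with probability at least $\gamma$.
\end{lemma}
\begin{proof}
Let $c$ make the step. Its waiting list contains at least $\beta\eta n/4-K\ge\beta\eta n/8$ untouched clean students. So its length $r$ satisfies $\beta\eta n/8\le r\le n$.

The history says only that the scores on this list exceed a common value, so they remain independent. Given that their minimum is $t$, a student with density $f$ attains it with probability proportional to
\[
\frac{f(t)}{\int_t^1f}\in\Bigl[\frac{\varphi^{-2}}{1-t},\frac{\varphi^{2}}{1-t}\Bigr].
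\]
This probability therefore lies between $\varphi^{-4}/r$ and $\varphi^4/r$. The upper bound gives the first claim. If $t>\pi_c$ the step is productive, and otherwise the lower bound gives the second claim.
\end{proof}

\section{Existence of a stable matching}\label{sec:exist}

\subsection{A fixed number of courses}
It remains to deal with students who receive a second offer. If such a student has many copies, then she can first trade bundles with an untouched copy. Students with few copies are rarely reached, and a reserve of seven seats per course absorbs their offers until the last few steps.

\begin{theorem}\label{thm:main}
For all $m$, $k$, $\varphi$ and $\eta$ there is a constant $\Gamma$ such that every $\eta$-regular market with these parameters has a dominance-stable, and hence coalition-stable, matching with probability at least $1-\Gamma/n^2$.
\end{theorem}
\begin{proof}
Take $L=m$. Implicit constants depend only on $m$, $k$, $\varphi$ and $\eta$. Two students have the same \emph{type} if they have the same ordered list and the same family of bundles. There are $O(1)$ types. Let type $\theta$ have $n_\theta$ students, and put $b_\theta=\max\{8,\lceil\beta n_\theta/2\rceil\}$. Call $\theta$ and its students \emph{thick} if each pattern for $\theta$ is the initial offer set of at least $b_\theta$ students of that type, and \emph{thin} otherwise.

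Let $R$ be the number of thin students. If $n_\theta\ge16/\beta$, then by the Chernoff bound $\theta$ is thin with probability at most $2^m\exp(-\beta n_\theta/8)$. Hence $n_\theta^8\Pr(\theta\text{ is thin})=O(1)$ for every type, and
\begin{equation}\label{eq:moment}
\mathbb E[R^8]=O(1).
\end{equation}

Condition on good initial offers; this determines $R$. Run one round at level $7$ and then one at level $0$, with the following rules.
\begin{itemize}
\item A thick student always gets a gentle update. If she is already touched, then she first swaps bundles with an untouched student of her type whose offer set equals her own previous offer set. This partner becomes touched. The swap changes no vacancy, keeps both bundles undominated, and gives the first student the greedy bundle that she needs.
\item In the first round a thin student is reset. Consequently all thin students hold greedy bundles when the second round begins.
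\item The first offer to a thin student in the second round leads to a gentle update.
\end{itemize}
We stop and declare failure at the first of the following events:
\begin{itemize}
\item[(F1)] a thick student needs a partner and there is none;
\item[(F2)] an eighth offer is made to thin students in the first round;
\item[(F3)] a second offer is made to thin students in the second round;
\item[(F4)] more than $K$ steps are needed.
\end{itemize}

Suppose that there is no failure, and let $c\notin Z$. Its vacancy is at least $7$ initially, and also just after each of its own steps in the first round. By Observation \ref{obs:phi}, only resets can lower it at other times, and there are at most seven of these. So $v_c\ge0$ after the first round. In the second round only $c$'s own steps lower $v_c$, and they require $v_c>0$. Lemma \ref{lem:end} now gives a dominance-stable matching. We bound the probabilities of the four failures using Lemma \ref{lem:next}.

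\emph{Failure (F1).} The student's offer set is a pattern, so all of at least $b_\theta$ possible partners have been touched. This takes at least $b_\theta$ offers to students of her type $\theta$. The probability of that many offers is at most
\[
\binom{K}{b_\theta}\Bigl(\frac{n_\theta}{\gamma n}\Bigr)^{b_\theta}
\le\Bigl(\frac{3Kn_\theta}{b_\theta\gamma n}\Bigr)^{b_\theta}
\le\Bigl(\frac{6K}{\beta\gamma n}\Bigr)^{8}=O(n^{-2}).
\]
There are $O(1)$ types to sum over.

\emph{Failure (F2).} This has probability at most $(KR/(\gamma n))^8=O(R^8n^{-2})$.

\emph{Failure (F3).} The second round starts with $\Phi\le7km$, and all its updates are gentle. It therefore completes at most $7km$ productive steps. Call a step \emph{notable} if it is productive or makes an offer to a thin student. Given the history and the fact that a step is notable, its offer goes to a thin student with probability at most $R/(\gamma^2n)$. Failure requires two such offers among the first $7km+2$ notable steps of the round. This has probability $O(R^2n^{-2})$.

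\emph{Failure (F4).} The first round starts with $\Phi\le3kmH$, and its resets add at most $7km$. So the two rounds complete at most $3kmH+14km=o(K)$ productive steps. Each step is productive with conditional probability at least $\gamma$. By comparison with a binomial variable with parameters $K$ and $\gamma$, the probability of completing $K$ steps with so few productive ones is $\exp(-\Omega(K))$.

The conditional probability of failure is thus $O((1+R^8)n^{-2})$. Taking expectations, and using \eqref{eq:moment} and Lemma \ref{lem:start}, completes the proof.
\end{proof}

We next show that regularity is the typical case. The reason is that a critical course contributes a market-clearing equation but no free cutoff.

\begin{corollary}\label{cor:generic}
For all $m$, $k$, $\varphi$ and $\varepsilon>0$ there is a constant $\Gamma$ with the following property. Fix any credits, any $n$ students with their lists and limits, and any score densities, subject to these parameters and with no entry requirements. For all but at most $\varepsilon n^m$ quota vectors in $\{1,\dots,n\}^m$, a coalition-stable matching exists with probability at least $1-\Gamma/n^2$.
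\end{corollary}
\begin{proof}
Let $n\ge1/\eta$. We bound the fraction of quota vectors that are not $\eta$-regular. A fraction at most $m\eta$ have a quota below $\eta n$.

Suppose that $c$ is $\eta$-critical, with witness $p$, and let $Y=\{c\}\cup\{e:p_e<1\}$. Form $p'$ by raising $p_c$ to $1$ and rounding the other coordinates in $Y$ down to multiples of $\eta$. Then
\[
|q(e)-d_e(p')|\le(m\varphi+1)\eta n\qquad\text{for all }e\in Y.
\]
Given $c$ and $Y$, there are at most $(2/\eta)^{|Y|-1}$ choices of $p'$. Each leaves at most $(2m\varphi+3)\eta n$ values for each of the $|Y|$ quotas in $Y$. So each of the at most $m2^m$ pairs $(c,Y)$ accounts for a fraction at most $2^m(2m\varphi+3)^m\eta$ of the quota vectors.

Choose $\eta$ so that the total is at most $\varepsilon$, and apply Theorem \ref{thm:main}. Taking $\Gamma\ge\eta^{-2}$ covers $n<1/\eta$.
\end{proof}

A course with $\pi_c\le1-\eta$ cannot be $\eta$-critical. Entry requirements therefore remove the need to avoid particular quotas.

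\begin{corollary}\label{cor:entry}
Fix $m$, $k$, $\varphi$ and $\eta$. If every quota is at least $\eta n$ and every entry threshold lies in $[\eta,1-\eta]$, then the market is $\eta$-regular, and it has a coalition-stable matching with probability $1-O(n^{-2})$.
\end{corollary}

\subsection{A growing number of courses}
When there are many courses, no two students need have the same type. We then use no swaps, and instead release the reserved seats gradually.

\begin{theorem}\label{thm:many}
For all $L$, $k$, $\varphi$ and $\eta$ there is a constant $\Gamma$ such that every $\eta$-regular market with these parameters and any number $m$ of courses has a dominance-stable, and hence coalition-stable, matching with probability at least $1-\Gamma mn^{-1/4}\ln n$.
\end{theorem}
\begin{proof}
Implicit constants now depend only on $L$, $k$, $\varphi$ and $\eta$. Condition on good initial offers, and run rounds at levels $H,H/2,\dots,2,1,0$. An untouched student gets a gentle update, and a touched student is reset.

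At most $K$ students are ever touched. By Lemma \ref{lem:next}, each step is therefore a reset with conditional probability at most $\delta=K/(\gamma n)$. By Observation \ref{obs:phi}, the conditional expected change of $\Phi$ in a step is at most $-\gamma+kL\delta\le-\gamma/2$. The round at level $h$ starts with $\Phi\le km(2h+1)$, and $\Phi$ is never negative. Its expected number of steps is thus at most $2km(2h+1)/\gamma$. Summing, the rounds at levels at most $h$ take $O(m(h+1))$ steps in expectation, and so they contain $O(\delta m(h+1))$ resets in expectation.

By Markov's inequality, the step limit is reached with probability $O(mH/K)$. Likewise, for each level $h$, the rounds at levels at most $h$ contain more than $h$ resets with probability $O(\delta m)$. There are $O(\ln n)$ levels, so with probability $1-O(mn^{-1/4}\ln n)$ none of these events occurs.

In that case take $c\notin Z$. Let $h$ be the level at which $c$ made its last step, or $h=H$ if it made none. Just after that step, or at the start, we had $v_c\ge h$. At most $h$ resets follow, so $v_c\ge0$ at the end. Lemmas \ref{lem:start} and \ref{lem:end} complete the proof.
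\end{proof}

\section{Non-existence of a stable matching}\label{sec:neg}
All markets in this section are lottery markets in which every credit value and every credit limit is $1$ or $2$. Students with limit $1$ list only $1$-credit courses. Under any of the four notions, such a student must hold her best available course, if she has one.

\subsection{Regular markets}
We first show that the rate in Theorem \ref{thm:main} is optimal. If one student is at the margin of two courses simultaneously, then the contest for the last seats can reproduce, in essence, the counterexample of Hu and Plaxton \cite{HP}.

\begin{theorem}\label{thm:lower}
There are $\frac17$-regular lottery markets with four courses and $n\to\infty$ students that have no coalition-stable matching with probability $\Omega(n^{-2})$.
\end{theorem}
\begin{proof}
Let $n=6\nu+1$ with $\nu\ge2$. Courses $a$, $b$ and $z$ have one credit and quota $\nu$. Course $g$ has two credits and quota $n$. One student $s$ has limit $2$ and list $a\succ b\succ g\succ z$. There are also three groups of $2\nu$ students with limit $1$, whose lists are
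\[
\text{I}:\ z\succ a,\qquad \text{II}:\ a\succ b,\qquad \text{III}:\ b.
\]
Each $1$-credit course is the first choice of at least $2\nu$ students, so a cutoff above $6/7$ would make its expected demand exceed its quota. The demand for $g$ is at most $1$. Hence the market is $\frac17$-regular.

Expose the rankings of $z$, $a$ and $b$ in turn, and consider the following events.
\begin{enumerate}
\item Let $t$ be the $\nu$th student of group I in the ranking of $z$. The event is that $z$ ranks $s$ above $t$.
\item Let $W_a$ consist of group II and the students of group I whom $z$ ranks below $t$. Let $u$ be the $\nu$th member of $W_a$ in the ranking of $a$. The event is that $u$ is in group II, that $a$ ranks $s$ between the $(\nu-1)$th member of $W_a$ and $u$, and that $a$ ranks $t$ above $s$.
\item Let $W_b$ consist of group III and the students of group II whom $a$ ranks below $u$. The event is that $b$ ranks $s$ between the $(\nu-1)$th and $\nu$th members of $W_b$, and ranks $u$ above $s$.
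\end{enumerate}
Since $|W_a|=3\nu$ and $2\nu\le|W_b|\le4\nu$, all three occur with probability at least
\[
\frac{\nu}{2\nu+1}\cdot\frac23\cdot\frac{\nu}{(3\nu+1)(3\nu+2)}\cdot\frac{\nu}{(4\nu+1)(4\nu+2)}=\Omega(n^{-2}).
\]

Suppose that they occur and that a coalition-stable matching exists. The first $\nu-1$ students of group I hold $z$, and those below $t$ do not. The last seat of $z$ is held by $s$ or $t$, so $z$ is available to $s$.

Only $s$, $t$ and the members of $W_a$ can hold $a$. The first $\nu-1$ members of $W_a$ do so, and those below $u$ do not. If $t$ does not hold $z$, then she holds the last seat of $a$. Otherwise $a$ is available to $s$, and its last seat is held by $s$ or $u$. In the same way, the first $\nu-1$ members of $W_b$ hold $b$, and $b$ is available to $s$ exactly when $u$ holds $a$. There are three cases.
\begin{itemize}
\item If $s$ holds $z$, then $t$ holds $a$, and neither $a$ nor $b$ is available to $s$. She blocks by exchanging $z$ for $g$.
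\item If $s$ holds $a$ but not $z$, then $b$ is not available to her. She blocks by adding $z$.
\item If $s$ holds neither, then $u$ holds $a$, and both $a$ and $b$ are available to $s$. If she holds $g$, then she blocks by exchanging it for $\{a,b\}$. Otherwise she blocks by adding $a$.
\end{itemize}
Each case contradicts coalition stability.
\end{proof}

A disjoint union of copies of this market is still $\frac17$-regular, with at most $n$ applicants per course. With $\omega(n^2)$ copies it has no coalition-stable matching with high probability. So a polynomial bound on $m$ is unavoidable in Theorem \ref{thm:many}.

\subsection{Markets with a critical course}
Without regularity, the conclusion of Theorem \ref{thm:main} can be reversed. In the next market the $1$-credit courses are one seat short in total. If a student moves to the $2$-credit course, then they have a seat too many. We show that neither state can be stable.

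\begin{theorem}\label{thm:critical}
There are lottery markets with five courses, $n\to\infty$ students and all quotas at least $n/5$ that have no coalition-stable matching with probability $1-o(1)$.
\end{theorem}
\begin{proof}
Courses $c_0,\dots,c_3$ have one credit, with indices read modulo $4$, and course $g$ has two. For each $i$ there is a group $i$ of $\nu$ students with limit $1$ and list $c_i\succ c_{i+1}\succ c_{i+2}\succ c_{i+3}$. There are also $\sigma=\lfloor\nu^{0.9}\rfloor$ \emph{special} students with limit $2$ and list
\[
c_0\succ c_1\succ g\succ c_2\succ c_3 .
\]
Thus $n=4\nu+\sigma$. The quotas are $q(c_0)=q(c_1)=\nu+\sigma$, $q(c_2)=\nu$, $q(c_3)=\nu-1$ and $q(g)=n$. There are $4\nu+2\sigma-1$ seats in the $1$-credit courses.

Let $B_i(t)$ be the set of the last $t$ students in the ranking of $c_i$, and let $\ell=\lceil\ln^2n\rceil$. With probability $1-o(1)$ all the following hold.
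\begin{itemize}
\item[(a)] For all $i$ and $t$, the set $B_i(t)$ contains at least $t/5-\ell$ students of group $i$ and at most $2t\sigma/n+\ell$ special students.
\item[(b)] No set $B_i(\ell^2)$ contains a special student.
\item[(c)] No student lies in three of the sets $B_i(\lceil n^{0.6}\rceil)$.
\item[(d)] Some special student lies in both $B_0(\lceil n^{0.58}\rceil)$ and $B_1(\lceil n^{0.58}\rceil)$.
\end{itemize}
Indeed, by the Chernoff bounds for sampling without replacement \cite{Hoe}, (a) fails for a given $i$ and $t$ with probability $\exp(-\Omega(\ell))$. Union bounds show that (b) and (c) fail with probabilities $O(\ell^2n^{-0.1})$ and $O(n^{-0.2})$. For (d), the first set contains $\Omega(n^{0.48})$ special students with high probability, and the second set misses all of them with probability $\exp(-\Omega(n^{0.06}))$.

Assume (a)--(d), and suppose that there is a coalition-stable matching. The students to whom $c_i$ is unavailable form a set $B_i(t_i)$. Let $y$ be the number of holders of $g$.

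The following students hold $c_{i+1}$ whenever it is available to them: all of group $i+1$; the members of group $i$ in $B_i(t_i)$; and, if $c_{i+1}\in\{c_0,c_1\}$, the $\sigma-y$ special students who do not hold $g$. At most $q(c_{i+1})$ of these students hold $c_{i+1}$, and the rest lie in $B_{i+1}(t_{i+1})$. By (a), $t_{i+1}\ge t_i/5-\ell-y$. Applying this at most three times around the cycle gives
\begin{equation}\label{eq:cycle}
\max_i t_i\le125\min_i t_i+155(\ell+y).
\end{equation}

Suppose first that $y=0$. The credit limits sum to $4\nu+2\sigma$, so some student has a spare credit. She holds at most one of the courses $c_i$, and the others are unavailable to her. By (c), $\max_it_i>n^{0.6}$. By \eqref{eq:cycle}, $\min_it_i\ge\lceil n^{0.58}\rceil$ for large $n$. By (d), some special student has neither $c_0$ nor $c_1$ available. Her bundle is a subset of $\{c_2,c_3\}$, and she blocks by exchanging it for $g$.

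Suppose now that $y\ge1$. At most $4\nu+2\sigma-2$ seats of the $1$-credit courses are taken, so one of these courses is not full, and $\min_it_i=0$. Put $t=\max_it_i$. Then $t\le155(\ell+y)$ by \eqref{eq:cycle}. Every holder of $g$ lies in $B_0(t)\cup B_1(t)$, since otherwise she blocks with $\{c_0,c_1\}$. So (a) gives $y\le4t\sigma/n+2\ell$. As $\sigma/n\to0$, these inequalities imply $t=O(\ell)$. A holder of $g$ then contradicts (b).
\end{proof}

\subsection{The stronger notions of stability}
Finally we show that Theorem \ref{thm:main} does not extend to first-coalition stability. We replicate the two-student counterexample of \cite{MM,RM}, and add a filler course as in the hardness proof of \cite{RM}.

\begin{proposition}\label{prop:fc}
There are $\frac18$-regular lottery markets with four courses and $n\to\infty$ students in which the probability that a first-coalition-stable matching exists tends to $9/10$. The same holds for pair stability.
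\end{proposition}
\begin{proof}
Let $n=2\nu$, where $4$ divides $\nu$. Courses $a$, $z$ and $f$ have one credit, and $g$ has two. The quotas of $a$ and $z$ are $q=3\nu/4$, and those of $f$ and $g$ are $n$. Group I has $\nu$ students with limit $2$ and list $a\succ g\succ z\succ f$. Group II has $\nu$ students with limit $1$ and list $z\succ a$. A cutoff above $7/8$ at $a$ or $z$ would make its expected demand exceed $q$, and the demands for $f$ and $g$ are at most $\nu$. So the market is $\frac18$-regular.

Consider a student of group I in a first-coalition-stable matching. Both $f$ and $g$ are available to her. If $a$ is unavailable, then she must hold $g$. If $a$ is available, then she cannot hold $g$, which she would exchange for $\{a,f\}$; she therefore holds her two best available $1$-credit courses. Thus every student holds the greedy bundle of her available courses. Conversely, any such matching is pair-stable. The two notions therefore coincide here.

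Let $I$ be the set of holders of $a$ in group I, and let $J$ be the set of holders of $z$ in group II. By the preceding paragraph, stable matchings correspond to pairs $(I,J)$ such that
\begin{itemize}
\item $I$ is the group I part of the $q$ students whom $a$ ranks highest in $S\setminus J$;
\item $J$ is the group II part of the $q$ students whom $z$ ranks highest in the union of $I$ and group II.
\end{itemize}
The sets $I$ and $J$ are initial segments of their groups in the rankings of $a$ and $z$ respectively. For such segments, the first condition makes $|I|$ a non-decreasing function of $|J|$, and the second makes $|J|$ a non-increasing function of $|I|$. So there is at most one solution. For fixed $I$ and $J$ the two conditions are independent events. Summing over all pairs, the probability of existence is
\[
\sum_{i,j}h(i;2\nu-j)\,h(j;\nu+i),\qquad\text{where}\quad h(i;N)=\binom{\nu}{i}\binom{N-\nu}{q-i}\Big/\binom{N}{q}.
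\]

The two hypergeometric distributions have means $q\nu/(2\nu-j)$ and $q\nu/(\nu+i)$. At $i=j=\nu/2$ both means equal $\nu/2$, and their derivatives are $1/3$ and $-1/3$. On $[0,\nu]$ both derivatives have absolute value at most $3/4$. Put $\Delta=\max\{|i-\nu/2|,|j-\nu/2|\}$. One of $i$ and $j$ is then at least $\Delta/4$ from the corresponding mean. By Hoeffding's inequality, the terms with $\Delta>\nu^{0.6}$ contribute $o(1)$.

In the remaining terms both variances are $(1+O(\nu^{-0.4}))\tau^2$, where $\tau^2=\nu/12$. Write $i=\nu/2+\tau\xi$ and $j=\nu/2+\tau\zeta$. All deviations are $o(\nu^{2/3})$, so Stirling's formula shows that these terms are, uniformly,
\[
\frac{1+o(1)}{2\pi\tau^2}\exp\Bigl(-\frac{(\xi-\zeta/3)^2+(\zeta+\xi/3)^2}{2}\Bigr)
=\frac{1+o(1)}{2\pi\tau^2}\exp\Bigl(-\frac{10}{9}\cdot\frac{\xi^2+\zeta^2}{2}\Bigr).
\]
They form a Riemann sum of mesh $1/\tau$ for a Gaussian integral whose value is $9/10$.
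\end{proof}

For $r$ disjoint copies of this market, with $r$ fixed, the limit is $(9/10)^r$. Hence first-coalition stability can be arbitrarily unlikely in markets that have a coalition-stable matching with probability $1-O(n^{-2})$.

\section{Conclusion}\label{sec:conc}
Coalition stability and first-coalition stability look alike in the worst case, since both can be unattainable and both are NP-hard to decide. Large classes and random priorities separate them. In regular markets with a fixed set of courses, the worst-case probability of non-existence is $\Theta(n^{-2})$ for the first and bounded away from zero for the second.

Several questions remain. For bounded lists, existence with high probability holds with $o(n^{1/4}/\log n)$ courses and can fail with $\omega(n^2)$, and we do not know the threshold. Our constants grow at least exponentially with the list length, so the theorems give no useful numerical guarantee at realistic class sizes. The procedure starts from a Brouwer fixed point, and it would be useful to have a version that runs in polynomial time when $m$ grows. Finally, Lemma \ref{lem:one} relies on credit limits being the only constraints on students. It would be interesting to know which timetable constraints can be added without losing Theorem \ref{thm:main}.

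\begin{thebibliography}{99}\small
\bibitem{ABH} I. Ashlagi, M. Braverman and A. Hassidim. Stability in large matching markets with complementarities. \emph{Operations Research}, 62(4):713--732, 2014.
\bibitem{AH} E. M. Azevedo and J. W. Hatfield. Existence of equilibrium in large matching markets with complementarities. Working paper, 2018.
\bibitem{AL} E. M. Azevedo and J. D. Leshno. A supply and demand framework for two-sided matching markets. \emph{Journal of Political Economy}, 124(5):1235--1268, 2016.
\bibitem{Bal} H. Balasundaram, J. B. Krishnashree, G. Limaye and M. Nasre. Stability notions for hospital residents with sizes. In \emph{Proceedings of FSTTCS 2025}, LIPIcs 360, 11:1--11:18, 2025.
\bibitem{BRR} Y. Blum, A. E. Roth and U. G. Rothblum. Vacancy chains and equilibration in senior-level labor markets. \emph{Journal of Economic Theory}, 76(2):362--411, 1997.
\bibitem{BCKO} E. Budish, G. P. Cachon, J. B. Kessler and A. Othman. Course Match: a large-scale implementation of approximate competitive equilibrium from equal incomes for combinatorial allocation. \emph{Operations Research}, 65(2):314--336, 2017.
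\bibitem{CKK} Y.-K. Che, J. Kim and F. Kojima. Stable matching in large economies. \emph{Econometrica}, 87(1):65--110, 2019.
\bibitem{Del} D. Delacrétaz. Stability in matching markets with sizes. Working paper, 2019.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.
\bibitem{HP} Z. Hu and C. G. Plaxton. Hospitals/Residents with inseparable couples: finding a coalition-stable assignment is NP-hard. arXiv:2607.18634, 2026.
\bibitem{KMP} D. E. Knuth, R. Motwani and B. Pittel. Stable husbands. \emph{Random Structures and Algorithms}, 1(1):1--14, 1990.
\bibitem{KPR} F. Kojima, P. A. Pathak and A. E. Roth. Matching with couples: stability and incentives in large markets. \emph{Quarterly Journal of Economics}, 128(4):1585--1632, 2013.
\bibitem{KK} D. Kornbluth and A. Kushnir. Undergraduate course allocation through competitive markets. arXiv:2412.05691, 2024.
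\bibitem{MM} E. J. McDermid and D. F. Manlove. Keeping partners together: algorithmic results for the hospitals/residents problem with couples. \emph{Journal of Combinatorial Optimization}, 19(3):279--303, 2010.
\bibitem{NV} T. Nguyen and R. Vohra. Near-feasible stable matchings with couples. \emph{American Economic Review}, 108(11):3154--3169, 2018.
\bibitem{RM} J. Rodríguez and D. Manlove. Course allocation with credits via stable matching. arXiv:2505.21229. Preliminary version in \emph{Proceedings of SAGT 2025}, LNCS 15953, 286--303, 2025.
\end{thebibliography}

\end{document}
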